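# The Round Complexity of Decoupled Proximal Stochastic Gradient Descent with Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

In decoupled methods such as DAP-SVRG, each worker applies the proximal operator to its own variance reduced step, and a server combines the results. We determine how far this design can be parallelized on regularized least squares, allowing an arbitrary server. Let $\kappa$ be the ratio of per-sample smoothness to strong convexity. We prove that, on large datasets, halving the error in each epoch takes $\Omega(\sqrt\kappa)$ sequential rounds per epoch for any fixed number of workers. This holds even when the average loss has constant condition number, where averaging gradients before the proximal step needs only $O(1)$ rounds. A decoupled method with an element-wise server attains the bound with $O(\sqrt\kappa)$ workers. We extend both results to other batch sizes and convergence rates.

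## 1 Introduction

Our subject is the regularized least squares problem

$$\min_{x\in\mathbb R^d}P(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where each $f_i$ is a convex quadratic and $h$ is convex. Examples include Lasso, elastic net and nuclear norm regression. Suppose each $f_i$ is $L$-smooth, and $f$ is $L_f$-smooth and $\mu$-strongly convex. There are then two condition numbers, $\kappa=L/\mu$ and $\kappa_f=L_f/\mu$. For normalized isotropic features, their ratio is about the number of features.

Variance reduction [1] gives linear convergence for (1). Prox-SVRG [2] halves the error with one full gradient and $O(\kappa)$ proximal steps. Mini-batches and momentum reduce the number of steps [3, 4, 5]. All of these methods average stochastic gradients *before* applying the proximal operator.

An expensive proximal operator can make the server a bottleneck. Li, Xu, Zhong and Ling [6] therefore moved it to the workers. Huo, Gu and Huang [7] added variance reduction and called the result DAP-SVRG. They state a linear rate that does not depend on $n$, and they report near linear speedup on up to ten workers. In this design, information from different workers is combined only *after* the proximal operator.

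Known lower bounds do not measure the cost of this change of order. Those for delayed gradients [8] and for parallel gradient or proximal oracles [9] also apply to methods that average first. A bound of that kind cannot exceed order $\sqrt{\kappa_f}$ rounds per halving. Drawbacks of averaging last have been noted for particular algorithms. Chadha, Cheng and Duchi [10] remark that iterate averaging lacks the acceleration properties of their other methods, and Yuan, Zaheer and Reddi [11] point out that it destroys sparsity. We know of no earlier lower bound that separates the two orders for every server.

We prove such a bound. Suppose each proximal call uses $B$ samples, where $B=1$ in [7]. To reduce the error by a factor $q^2$ per epoch, with $1-q\ge\sqrt{22/\kappa_f}$, every decoupled method needs

$$\Omega\left(\frac{(1-q)^2}{q}\sqrt{\frac\kappa B}\right)\tag{2}$$

rounds per epoch. The number of workers does not appear in (2). The condition on $q$ is necessary up to a constant, because accelerated full gradient descent attains $1-q\asymp\kappa_f^{-1/2}$ with one round per epoch. For $B\le\kappa/\kappa_f$, we match (2) up to a constant when $q$ is fixed, and up to a logarithm whenever (2) is at least $\sqrt{\kappa_f}$.

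The lower bound builds on Nesterov's chain [12], Nemirovski's maximum of shifted linear functions [13], and the random directions and flat regions of Woodworth and Srebro [14]. The new ingredient is that the shifts are produced by the worker's own sampling noise, so they grow with the learning rate. The upper bound uses the forward-backward envelope [15], averaged envelopes as in [9, 16], and an outer loop in the spirit of Catalyst [17].

## 2 Decoupled Proximal Methods with Variance Reduction

Write $\operatorname{Prox}_{\eta,h}(z)=\arg\min_y\{\frac1{2\eta}\|y-z\|^2+h(y)\}$. Let $A_i$ and $A$ be the Hessians of $f_i$ and $f$.

Algorithm 1 is the worker of DAP-SVRG with a mini-batch allowed. It samples from the whole dataset, which gives the unbiasedness assumed in the analysis of [7].

> **Algorithm 1: Decoupled method (Worker)**
> 1. Receive a point $x$ and a learning rate $\eta>0$.
> 2. Draw $B$ independent uniform indices. Let $\hat A$ be the average of their Hessians.
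> 3. Form the variance reduced gradient $v=\hat A(x-\tilde x)+\nabla f(\tilde x)$.
> 4. Return $x'=\operatorname{Prox}_{\eta,h}(x-\eta v)$ and the indices.

> **Algorithm 2: Decoupled method (Server)**
> 1. For each of $S$ epochs:
>    - Choose a snapshot $\tilde x$ and broadcast $\tilde x,\nabla f(\tilde x)$.
>    - In each of $M$ rounds, choose $K$ pairs $(x,\eta)$, send them to the workers, and collect the replies.
> 2. Output a point $\hat x$.

We call this an *$(S,M,K,B)$-method*. Every choice of the server may be randomized and may depend arbitrarily on earlier replies. The server may also know all the $f_i$. Its only restriction is that it learns about $h$ through Algorithm 1. Thus the model allows damping, momentum, preconditioning and adaptive learning rates.

The model also covers asynchronous runs. Suppose each call takes at least one time unit. Calls started in the same interval $[k-1,k)$ cannot depend on one another, so they form a round. An epoch lasting $M$ time units therefore has at most $M$ rounds.

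## 3 Decoupled Proximal SVRG with Server Momentum (DM-SVRG)

Choose $\lambda>0$ and $\eta$ such that

$$\lambda(1+\lambda)\le\frac{\kappa}{B\kappa_f},\qquad \eta=\frac{\lambda B}{2L}.\tag{3}$$

Along with $x'$, a worker returns

$$g=\frac{x-x'}\eta+\hat A\big(x'-x+\lambda(x-\tilde x)\big).\tag{4}$$

This costs one more gradient difference on the same batch. The server of Algorithm 2 could compute $g$ itself, so the method stays within the model.

Given $\gamma,m>0$, set $\omega=\sqrt{\gamma m/2}$. We use Nesterov's step in the form

$$y=\frac{x+\omega z}{1+\omega},\qquad x^+=y-\gamma\bar g,\qquad z^+=(1-\omega)z+\omega y-\frac\omega m\bar g,\tag{5}$$

where $\bar g$ is a gradient estimate at $y$.

> **Algorithm 3: DM-SVRG (Server, one epoch)**
> 1. Set $x=z=\tilde x$, $\gamma=\eta/2$ and $m=(1+\lambda)\mu/2$.
> 2. Repeat $M-1$ times: send $y$ to all workers, average their vectors (4) to get $\bar g$, and apply (5).
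> 3. Send $x$ to all workers. Take the first worker's $x'$ as the next snapshot.

As in DAP-SVRG, the server performs only element-wise operations.

## 4 Convergence Analysis

We make three assumptions.

**Assumption 1.** Each $f_i$ is quadratic, and $0\preceq A_i\preceq LI$.

**Assumption 2.** $\mu I\preceq A\preceq L_fI$, with $\mu>0$.

**Assumption 3.** $h:\mathbb R^d\to\mathbb R$ is convex.

Let $x^*$ be the minimizer of $P$, and let $P^*=P(x^*)$. Norms are Euclidean or Frobenius, and $\|x\|_A^2=x^\top Ax$. Proofs are in the appendices.

### 4.1 Lower Bound

Fix positive integers $S,M,K,B$ and $q\in(0,1)$ such that

$$\kappa\ge2\kappa_f,\qquad(1-q)^2\ge\frac{22}{\kappa_f},\qquad M\le\frac{(1-q)^2}{560\,q}\sqrt{\frac\kappa B}.\tag{6}$$

By scaling, take $\mu=1$. Let $p$ be any even integer with $p\ge\max\{\kappa,12B^2SMK\}$, and define

$$t=1-q,\quad N=S+\lfloor1/t\rfloor,\quad \ell=\frac{10}{t^2},\quad T=\frac5t,\quad\varepsilon=\frac{tq^{2S}}{1000M^{3/2}},\quad D=\left\lceil\frac{48SM^2KN}{\varepsilon^2}\right\rceil.$$

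**Variables.** The vector $x$ consists of $b_0\in\mathbb R^D$ and blocks $(a_j,y_j,w_j)$ for $1\le j\le N$, where:

- $a_j\in\mathbb R^D$;
- $y_j=(y_{j,1},\dots,y_{j,M+1})$ has entries in $\mathbb R^D$, and we write $b_j=y_{j,M+1}$;
- $w_j=(w_{j,1},\dots,w_{j,p})$ has entries in $\mathbb R^{(p/2)\times2D}$.

For another vector $z$, we write $z[a_j]$, $z[w_j]$ and so on for the corresponding components.

**Losses.** There are $n=p^2$ samples $i=(c,s)\in\{1,\dots,p\}^2$. Let $\pi_1,\dots,\pi_p$ be the standard basis vectors of $\mathbb R^{p/2}$ and their negatives. Put

$$r_j(x)=\big(a_j,\sqrt\ell\,(a_j-b_{j-1})\big)\in\mathbb R^{2D},\qquad e_{j,i}(x)=\sqrt{\kappa/2}\;w_{j,c}+\pi_s\,r_j(x)^\top,$$

$$f_i(x)=\frac12\|x\|^2+\frac T2\|b_N\|^2+\frac12\sum_{j=1}^N\|e_{j,i}(x)\|^2.\tag{7}$$

**Regularizer.** Take unit vectors of $\mathbb R^D$, called *directions*, in the order

$$u_0,\ u_{1,1},\dots,u_{1,M+1},\ u_{2,1},\dots,u_{N,M+1},$$

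and write $u_j=u_{j,M+1}$. Let $\alpha_k=\sqrt M$ for $k\le M$, and let $\alpha_{M+1}=1$. Set

$$\beta=\frac{4q}{1+3q},\qquad\delta_j=\frac{tq^{j-1}}4,\qquad F_j=(2+T)q^j,\qquad H_j=(T-1-q)q^{j-1}-\beta F_j.$$

Since $\beta<1$ and $T(1-\beta q)=5(1+4q)/(1+3q)\ge5$, we have

$$H_j\ge q^{j-1},\qquad F_j\le7q^j/t.\tag{8}$$

Define the convex functions

$$\sigma_j=\|w_j\|+2\varepsilon\sqrt M\,\|(a_j,y_j)\|,\qquad\phi_{j,0}=(M+1)\sigma_j,$$

$$\phi_{j,k}=\beta\big(\langle u_{j-1},a_j\rangle-\delta_j\big)-\alpha_k\langle u_{j,k},y_{j,k}\rangle+(M+1-k)\sigma_j\qquad(1\le k\le M+1),$$

$$h(x)=-(1+T)\langle u_0,b_0\rangle+\sum_{j=1}^N\Big(H_j\max\{\varepsilon\|a_j\|,\langle u_{j-1},a_j\rangle\}+F_j\max_{0\le k\le M+1}\phi_{j,k}\Big).\tag{9}$$

The direction $u_j$ is hidden behind $M$ other directions in the last maximum. A long proximal step could ordinarily pass many of them at once. Here consecutive entries are shifted by $\|w_j\|$, and the sampling noise lands in $w_j$. Increasing $\eta$ therefore widens the shifts as fast as it lengthens the step. The noise is small near the snapshot, but there the terms with $\delta_j$ and $H_j$ keep the block inactive.

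Write $u\perp_\varepsilon y$ when $|\langle u,y\rangle|\le\varepsilon\|y\|$. The first lemma shows that an accurate output requires finding the directions $u_j$.

**Lemma 1.** *The instance satisfies Assumptions 1–3, and $h$ is Lipschitz. If $u_j\perp_\varepsilon\hat x[b_j]$ for all $S\le j\le N$, then*

$$P(\hat x)-P^*\ge\frac{q^{2S}}{40}\,\big(P(0)-P^*\big)>0.\tag{10}$$

The second lemma shows that the server cannot move $a_j$ without creating noise in $w_j$.

**Lemma 2.** *Fix $j,x,\tilde x,\eta$. Let $z=x-\eta v$ and $\tilde z=\tilde x-\eta\nabla f(\tilde x)$. With probability at least $1-3B^2/p$,*

$$\|z[a_j]-\tilde z[a_j]\|\le\Big(1+\frac{5\eta}t\Big)\,\frac2\eta\sqrt{\frac B\kappa}\;\|z[w_j]\|.\tag{11}$$

For $1\le j\le S$ and $1\le k\le M$, we define a truncation $h^{j,k}$ of (9). Delete $\phi_{j,k'}$ for all $k'>k$. In every block after $j$, keep only the first entry of each of the two maxima. Then $h^{j,k}\le h$, and $h^{j,k}$ involves no direction after $u_{j,k}$.

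**Lemma 3.** *Suppose $z,\tilde z$ satisfy (11), and let $x'=\operatorname{Prox}_{\eta,h^{j,k}}(z)$. Assume that*

1. *$u_{j-1}\perp_\varepsilon\tilde z[a_j]$;*
2. *$u_{j,k}\perp_\varepsilon z[y_{j,k}]$;*
3. *every direction after $u_{j,k}$ is $\perp_\varepsilon$ to each component of $x'$ with which it is paired in (9).*

*Then $x'=\operatorname{Prox}_{\eta,h}(z)$.*

These lemmas limit the server to one block per epoch, which gives the main result.

**Theorem 4.** *Assume (6), and take the losses (7). For every $(S,M,K,B)$-method there is a Lipschitz convex $h$ for which the output satisfies (10) with probability at least $1/2$. One may take $n=O(\kappa^2+(B^2SMK)^2)$ and $d$ polynomial in $n$ and $q^{-S}$.*

### 4.2 Upper Bound

Under (3), define

$$\Gamma(x,\tilde x)=f(x)+\frac\lambda2\|x-\tilde x\|_A^2+\mathbb E\min_y\Big\{\langle v,y-x\rangle+\frac{\|y-x\|^2}{2\eta}+h(y)\Big\}.$$

The next lemma shows that (4) is an unbiased gradient of this fixed convex function. The bias caused by averaging after the proximal step therefore does not accumulate under momentum. Put $G=(x-x')/\eta$ and $\chi=\max\{1,\eta L\}^2$.

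**Lemma 5.** *Under Assumptions 1–3 and (3), the following hold.*

1. *$\Gamma-\frac14\|x\|_A^2-\frac\lambda4\|x-\tilde x\|_A^2$ is jointly convex.*
2. *$\Gamma(\cdot,\tilde x)$ is $2/\eta$-smooth, and $x\mapsto\Gamma(x,x)$ is $1/\eta$-smooth. Also, $\Gamma(x,\cdot)$ is $\lambda$-smooth in $\|\cdot\|_A$.*
3. *$\nabla_x\Gamma=\mathbb Eg$ and $(\nabla_x+\nabla_{\tilde x})\Gamma=(I-\eta A)\mathbb EG$.*
4. *$\mathbb EP(x')\le\Gamma(x,\tilde x)\le P(x)+\frac\lambda2\|x-\tilde x\|_A^2$.*
5. *$\mathbb E\|G\|^2\le\frac8\eta(\Gamma-P^*)$ and $\mathbb E\|g\|^2\le\frac{32\chi}\eta(\Gamma-P^*)$.*

**Theorem 6.** *Let Assumptions 1–3 hold, with $1\le B\le\kappa/\kappa_f$ and $q\in(0,1)$.*

*(a) DM-SVRG with $\lambda=q^2/2$ and suitable*

$$M=O\Big(\frac1q\sqrt{\frac\kappa B}\,\log\frac2q\Big),\qquad K=O\Big(\frac{B^2}q\sqrt{\frac\kappa B}\Big)$$

*satisfies $\mathbb E[P(\tilde x_{s+1})-P^*]\le q^2\,\mathbb E[P(\tilde x_s)-P^*]$.*

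*(b) If $q>15/16$, there are $K=(2\kappa)^{O(1)}$ and*

$$M=O\Big(\Big((1-q)^2\sqrt{\kappa/B}+\sqrt{\kappa_f}\Big)\log2\kappa\Big)$$

*such that, for every $S$, some $(S,M,K,B)$-method satisfies $\mathbb E[P(\hat x)-P^*]\le5q^{2S}(P(0)-P^*)$.*

All implied constants are absolute. In part (b), the server also solves one linear system in $A$ per epoch, which the model permits.

## 5 Consequences

### 5.1 Limits of Speedup

Let $M^*(B)$ be the least $M$ for which decoupled methods can guarantee

$$\mathbb E[P(\hat x)-P^*]\le2^{-S}(P(0)-P^*)$$

for every $S$ and every problem satisfying Assumptions 1–3. The number of workers may be any function of $\kappa$, $\kappa_f$ and $B$.

**Corollary 7.** *If $\kappa_f\ge352$, $\kappa\ge2\kappa_f$ and $B\le\kappa/\kappa_f$, then $M^*(B)=\Theta(\sqrt{\kappa/B})$.*

*Proof.* For the upper bound, use Theorem 6(a) with $q^2=1/2$. For the lower bound, suppose $M\le\sqrt{\kappa/B}/6720$. Theorem 4 with $q=3/4$ and $S=40$ gives expected relative error at least $(9/16)^{40}/80>2^{-40}$. ∎

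Take $B=1$ and $K\le\sqrt\kappa$ workers. Splitting each round of DM-SVRG into several gives epochs of $O(\kappa/K)$ rounds. This is a linear speedup over the serial guarantee of [2]. By Corollary 7, no server can extend it beyond order $\sqrt\kappa$ workers.

In contrast, pooling $\lfloor\kappa/\kappa_f\rfloor$ gradients before each proximal call gives $O(\sqrt{\kappa_f})$ rounds. At $\kappa_f=352$, the two orders of averaging differ by a factor $\Theta(\sqrt\kappa)$.

### 5.2 Snapshots Versus Rounds

Let $\kappa\ge2\kappa_f$ and $S\le\sqrt{\kappa_f/88}$, and take $q=1-1/(2S)$ in Theorem 4. Reducing the expected error below $1/320$ of its initial value then requires

$$SM=\Omega\big(\sqrt{\kappa/B}\,/S\big)$$

rounds in total. The dependence on $\kappa$ therefore persists until the method takes, up to a constant, as many snapshots as accelerated full gradient descent.

## 6 Conclusion

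Decoupling has a cost that variance reduction and server design cannot remove. With one sample per proximal call, the optimal epoch has $\Theta(\sqrt\kappa)$ rounds, even when $\kappa_f$ is constant.

The lower bound concerns a worst-case regularizer and datasets much larger than the number of worker calls. Some condition on $n$ is needed. If $K\gg n$ and $B=1$, a server that knows the losses can aim its queries at one sample and obtain proximal steps at points of its choice. We have not optimized this condition. For variable $q$, the logarithms and the additive $\sqrt{\kappa_f}$ in Theorem 6 remain as gaps.

## A Proof of Lemma 1

The $\pi_s$ have mean zero, so

$$f(x)=\frac12\|x\|^2+\frac T2\|b_N\|^2+\frac12\sum_j\Big(\|r_j(x)\|^2+\frac\kappa{2p}\|w_j\|^2\Big).$$

We have $\|r_j(x)\|^2\le(1+2\ell)\|(a_j,b_{j-1})\|^2$. The groups $(a_j,b_{j-1},w_j)$ are disjoint and do not contain $b_N$. Also, $T\le\ell$ and $2+2\ell\le22/t^2\le\kappa_f$. Hence

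$$I\preceq A\preceq\kappa_fI,\qquad 0\preceq A_i\preceq(2+2\ell+\kappa/2)I\preceq\kappa I.$$

By (8), $h$ is convex, and it is clearly Lipschitz.

Let $P^\circ\le P$ be the objective obtained by replacing $\varepsilon$ with $0$ in $h$. We claim that its minimizer $x^\circ$ is

$$b_0=u_0,\qquad a_j=\tfrac{1+q}2q^{j-1}u_{j-1},\qquad y_{j,k}=q^ju_{j,k}/\alpha_k,\qquad w_j=0.$$

At this point every $\phi_{j,k}$ of $P^\circ$ equals zero. Give weight $q^j/M$ to each of $\phi_{j,1},\dots,\phi_{j,M}$, and weight $(1+T)q^j$ to $\phi_{j,M+1}$. These weights sum to $F_j$. Choose the zero subgradient of $\|w_j\|$. Since $\ell t/2=T$, we obtain the following components.

| Component | Gradient of $f$ | Subgradient of the regularizer |
|---|---|---|
| $a_j$ | $(1+q-T)q^{j-1}u_{j-1}$ | $(H_j+\beta F_j)u_{j-1}$ |
| $y_{j,k}$, $k\le M$ | $q^ju_{j,k}/\sqrt M$ | $-q^ju_{j,k}/\sqrt M$ |
| $b_j$, $0\le j\le N$ | $(1+T)q^ju_j$ | $-(1+T)q^ju_j$ |
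| $w_j$ | $0$ | $0$ |

Each row sums to zero, which proves the claim.

All terms of $P^\circ$ except $-(1+T)\langle u_0,b_0\rangle$ are nonnegative, and $P(0)=0$. Therefore

$$P(0)-P^*\le-P^\circ(x^\circ)\le1+T\le6/t.\tag{12}$$

At $x^\circ$, the first maximum in (9) is the same for $P$ and $P^\circ$, and $\|(a_j,y_j)\|\le\sqrt3q^{j-1}$. Thus

$$P(x^\circ)-P^\circ(x^\circ)\le\sum_jF_j(M+1)\,2\varepsilon\sqrt{3M}\,q^{j-1}\le\frac{49\varepsilon M^{3/2}}{t^2}\le\frac{q^{2S}}{20t}.$$

For $j\ge S$, the hypothesis gives $\|\hat x[b_j]-q^ju_j\|^2\ge(1-\varepsilon^2)q^{2j}$. By strong convexity and $N-S+1\ge1/t$,

$$P^\circ(\hat x)-P^\circ(x^\circ)\ge\frac{1-\varepsilon^2}2\sum_{j=S}^Nq^{2j}\ge\frac{(1-\varepsilon^2)(1-e^{-2})}{4t}q^{2S}\ge\frac{q^{2S}}{5t}.$$

Consequently, $P(\hat x)-P^*\ge P^\circ(\hat x)-P(x^\circ)\ge3q^{2S}/(20t)$. Together with (12), this gives the first inequality in (10). Taking $\hat x=0$ shows that $P(0)>P^*$. ∎

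## B Proof of Lemma 2

Put $\xi=x-\tilde x$, $r=r_j(\xi)$, $e_i=e_{j,i}(\xi)$ and $\theta=\eta\sqrt{\kappa/2}/B$. Since $z=\tilde z+\xi-\eta\hat A\xi$,

$$z[w_{j,c}]=\zeta_c-\theta\sum_{\text{drawn }i=(c,s)}e_i,$$

where $\zeta_c$ does not depend on the draws.

Let $C$ be a set of $B$ indices $c$ with the largest values of $\|\zeta_c\|$. For each $c$, fix a minimizer $s(c)$ of $s\mapsto\|\zeta_c-\theta e_{(c,s)}\|$. Consider the event that the drawn values of $c$ are distinct, none lies in $C$, and no draw has $s=s(c)$. It fails with probability at most $(B^2/2+B^2+B)/p\le3B^2/p$. Assume it holds, and write

$$\rho=\frac{\sqrt{2/B}}{\theta}\|z[w_j]\|=\frac2\eta\sqrt{\frac B\kappa}\,\|z[w_j]\|.$$

For each draw $(c,s)$, we have $\|e_{(c,s)}-e_{(c,s(c))}\|\ge\sqrt2\|r\|$. The choice of $s(c)$ and the triangle inequality give $\|\zeta_c-\theta e_{(c,s)}\|\ge\theta\|r\|/\sqrt2$. Summing squares over the draws gives $\|r\|\le\rho$. In particular, $\|\xi[a_j]\|\le\rho$.

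Next, $z[w_{j,c}]=\zeta_c$ for $c\in C$. By the choice of $C$,

$$\theta^2\sum_{\text{drawn}}\|e_i\|^2\le2\sum_{\text{drawn}}\|\zeta_c-\theta e_i\|^2+2\sum_{c\in C}\|\zeta_c\|^2\le2\|z[w_j]\|^2.$$

Hence $\frac1B\sum_{\text{drawn}}\|e_i\|\le\rho$.

Finally, (7) gives $\|(A_i\xi)[a_j]\|\le\|\xi[a_j]\|+\sqrt{1+\ell}\,\|e_i\|$. Therefore

$$\|z[a_j]-\tilde z[a_j]\|\le\rho+\eta(1+\sqrt{1+\ell})\rho\le(1+5\eta/t)\rho.\qquad∎$$

## C Proof of Lemma 3

Since $h\ge h^{j,k}$, it suffices to show that $h(x')=h^{j,k}(x')$. Below, all variables and functions are evaluated at $x'$.

We first record an observation. Let $\phi_{j',k'}$ be a deleted entry. Condition 3 gives $-\alpha_{k'}\langle u_{j',k'},y_{j',k'}\rangle\le\varepsilon\sqrt M\|y_{j',k'}\|$. By the definition of $\sigma_{j'}$,

$$\langle u_{j'-1},a_{j'}\rangle\le\delta_{j'}+\varepsilon\|a_{j'}\|\quad\Longrightarrow\quad\phi_{j',k'}\le\sigma_{j'}+M\sigma_{j'}=\phi_{j',0}.\tag{13}$$

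For $j'>j$, condition 3 gives $\langle u_{j'-1},a_{j'}\rangle\le\varepsilon\|a_{j'}\|$. So truncation changes neither maximum in block $j'$.

It remains to treat block $j$. Let $R=\|(a_j,y_j)\|$. If $R=0$, then (13) applies, so assume $R>0$. The condition $z-x'\in\eta\,\partial h^{j,k}(x')$ gives

$$z[y_{j,k}]=(1+\nu)y_{j,k}-\theta u_{j,k},\qquad\nu\ge0,\quad0\le\theta\le\eta F_j\sqrt M.\tag{14}$$

If $\langle u_{j-1},a_j\rangle>\varepsilon\|a_j\|$, it also gives

$$z[a_j]=(1+\nu)a_j+\theta'u_{j-1},\qquad\theta'\ge\eta H_j.\tag{15}$$

**Case 1: $\|z[w_j]\|>2(M+1)\eta F_j$.** The function $h^{j,k}$ is $(M+1)F_j$-Lipschitz in $w_j$, so $\|w_j\|\ge(M+1)\eta F_j$.

Condition 2 and (14) give $\langle u_{j,k},y_{j,k}\rangle\le\varepsilon R+(1+\varepsilon)\theta$. Since $(1+\varepsilon)M\le M+1$,

$$\sqrt M\langle u_{j,k},y_{j,k}\rangle\le\varepsilon\sqrt MR+\|w_j\|.$$

For $k'>k$, condition 3 now yields

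$$\phi_{j,k'}-\phi_{j,k}\le\sqrt M\langle u_{j,k},y_{j,k}\rangle+\varepsilon\sqrt MR-\sigma_j\le0.$$

So every deleted entry is dominated by $\phi_{j,k}$.

**Case 2: $\|z[w_j]\|\le2(M+1)\eta F_j$.** By (8) and (6),

$$\frac2\eta\sqrt{\frac B\kappa}\,\|z[w_j]\|\le56M\sqrt{\frac B\kappa}\,\frac{q^j}t\le\frac{tq^{j-1}}{10}.$$

Thus (11) and (8) give $\|z[a_j]-\tilde z[a_j]\|\le(\delta_j+\eta H_j)/2$. By condition 1,

$$\langle u_{j-1},z[a_j]\rangle-\varepsilon\|z[a_j]\|\le\tfrac{1+\varepsilon}2(\delta_j+\eta H_j).$$

Suppose that $\langle u_{j-1},a_j\rangle>\delta_j+\varepsilon\|a_j\|$. By (15), the left side above then exceeds $\delta_j+(1-\varepsilon)\eta H_j$. This is impossible because $\varepsilon\le1/3$. Hence (13) applies, and every deleted entry is dominated by $\phi_{j,0}$. ∎

## D Proof of Theorem 4

Draw the directions independently and uniformly from the unit sphere. The losses do not depend on them.

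Define an *ideal run* with the same server randomness and the same sample indices as the real run. In the ideal run, round $k$ of epoch $j$ is answered with $h^{j,k}$ in place of $h$. By induction on the rounds, it has the following properties.

- The snapshot of epoch $j$ is independent of $u_{j-1}$.
- Each proximal input $z$ in round $(j,k)$ is independent of $u_{j,k}$.
- Each reply in that round is independent of the directions after $u_{j,k}$.
- The output is independent of $u_S,\dots,u_N$.

Let $u$ be a uniform unit vector, and let $W$ be an independent subspace of dimension at most two. By Markov's inequality, the projection of $u$ on $W$ has norm above $\varepsilon$ with probability at most $2/(D\varepsilon^2)$.

For condition 1 of Lemma 3, apply this with $W$ spanned by $\tilde x[a_j]$ and $\nabla f(\tilde x)[a_j]$. This subspace contains $\tilde z[a_j]$ for every $\eta$, including learning rates chosen after $u_{j-1}$ is revealed. For conditions 2 and 3, and for the hypothesis of Lemma 1, take $W$ to be the span of the vector in question.

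There are at most $6SM^2KN$ conditions in total. By the choice of $D$, they all hold except with probability $1/4$.

The indices in each call are fresh. By Lemma 2, inequality (11) holds for every call, with $j$ equal to its epoch, except with probability $3B^2SMK/p\le1/4$.

With probability at least $1/2$, both events occur. Lemma 3 then shows, round by round, that the real and ideal runs coincide, and Lemma 1 gives (10). By averaging, some fixed choice of directions gives (10) with probability at least $1/2$. The bounds on $n$ and $d$ follow by taking the smallest admissible $p$. ∎

## E Proof of Lemma 5

Put $\xi=x-\tilde x$ and $\Sigma=\mathbb E(\hat A-A)^2\preceq(L/B)A$. By (3),

$$\eta\Sigma\preceq\tfrac\lambda2A,\qquad\eta(1+\lambda)L_f\le\tfrac12,\qquad\eta\,\mathbb E\|v-\nabla f(x)\|^2\le\tfrac\lambda2\|\xi\|_A^2.\tag{16}$$

Let $h_\eta(z)=\min_y\{h(y)+\|y-z\|^2/(2\eta)\}$ be the Moreau envelope. It is convex and $1/\eta$-smooth, and $G=v+\nabla h_\eta(x-\eta v)$. Completing the square gives

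$$\begin{aligned}\Gamma&=f(x)+\tfrac\lambda2\|\xi\|_A^2+\mathbb E\big[h_\eta(x-\eta v)-\tfrac\eta2\|v\|^2\big]\\&=f(x)-\tfrac\eta2\|\nabla f(x)\|^2+\tfrac12\xi^\top(\lambda A-\eta\Sigma)\xi+\mathbb Eh_\eta(x-\eta v).\end{aligned}\tag{17}$$

**Part 1.** In the second line of (17), $v$ is affine in $(x,\tilde x)$. Moreover, $A-\eta A^2\succeq A/2$ and $\lambda A-\eta\Sigma\succeq\lambda A/2$.

**Part 2.** The function $h_\eta-\|\cdot\|^2/(2\eta)$ is concave. Replacing $h_\eta$ by $\|\cdot\|^2/(2\eta)$ in (17) therefore bounds the curvature from above. For the three functions in the statement, the resulting Hessians are $I/\eta+(\lambda-1)A$, $I/\eta-A$ and $\lambda A$, respectively.

**Part 3.** Differentiate the first line of (17) and use $\mathbb Ev=\nabla f(x)$. The derivative of $v$ is $\hat A$ when only $x$ moves, and it is $A$ when $x$ and $\tilde x$ move together.

**Part 4.** For the upper bound, take $y=x$ in the definition of $\Gamma$. For the lower bound, $L_f\le1/(2\eta)$ gives

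$$P(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac1{4\eta}\|x'-x\|^2+h(x').\tag{18}$$

Insert $\langle\nabla f(x)-v,x'-x\rangle\le\eta\|v-\nabla f(x)\|^2+\frac1{4\eta}\|x'-x\|^2$, take expectations, and use (16).

**Part 5.** Let $G_0$ be the value of $G$ when $v=\nabla f(x)$. Jensen's inequality in (17), followed by (18), gives

$$\Gamma(x,\tilde x)\ge\Gamma(x,x)+\tfrac\lambda4\|\xi\|_A^2\ge P^*+\tfrac\eta4\|G_0\|^2+\tfrac\lambda4\|\xi\|_A^2.$$

The proximal operator is nonexpansive, so $\|G-G_0\|\le\|v-\nabla f(x)\|$. With (16), this proves the bound on $G$.

Next, $g=(I-\eta\hat A)G+\lambda\hat A\xi$, and $\|I-\eta\hat A\|_{\rm op}^2\le\chi$. Using $\lambda\le2\eta L$,

$$\lambda^2\mathbb E\|\hat A\xi\|^2\le\lambda^2L\|\xi\|_A^2\le4\lambda L(\Gamma-P^*)\le\tfrac{8\chi}\eta(\Gamma-P^*).$$

The bound on $g$ follows. ∎

## F Proof of Theorem 6

**The momentum step.** We first recall the standard potential argument. Let $\Phi$ be $m$-strongly convex and $1/\gamma$-smooth in some inner product, with minimizer $x^\dagger$. For the step (5), define

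$$V=\Phi(x)-\Phi(x^\dagger)+\tfrac m2\|z-x^\dagger\|^2,\qquad e=\bar g-\nabla\Phi(y),\qquad\bar z=(1-\omega)z+\omega y.$$

Smoothness, strong convexity and the identity $\omega(z-y)=y-x$ give

$$\Phi(x^+)\le\Phi(y)-\tfrac\gamma2\|\nabla\Phi(y)\|^2+\tfrac\gamma2\|e\|^2,$$

$$\tfrac m2\|z^+-x^\dagger\|^2\le\tfrac{(1-\omega)m}2\|z-x^\dagger\|^2+\tfrac{\omega m}2\|y-x^\dagger\|^2-\omega\langle\bar g,\bar z-x^\dagger\rangle+\tfrac\gamma4\|\bar g\|^2,$$

$$-\omega\langle\nabla\Phi(y),\bar z-x^\dagger\rangle\le\omega\Phi(x^\dagger)+(1-\omega)\Phi(x)-\Phi(y)-\tfrac{\omega m}2\|y-x^\dagger\|^2.$$

Adding these and using $\|\bar g\|^2\le2\|\nabla\Phi(y)\|^2+2\|e\|^2$, we obtain

$$V^+\le(1-\omega)V+\gamma\|e\|^2-\omega\langle e,\bar z-x^\dagger\rangle.\tag{19}$$

Also, $\|y-x\|\le\omega\|z-x\|$, and $\bar z$ is a convex combination of $x$ and $z$. Hence

$$\Phi(y)-\Phi(x^\dagger)\le2\big(\Phi(x)-\Phi(x^\dagger)\big)+\tfrac1\gamma\|y-x\|^2\le4V,\qquad\|\bar z-x^\dagger\|^2\le\tfrac{2V}m.\tag{20}$$

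**One epoch.** Let $\Phi=\Gamma(\cdot,\tilde x)$ and $\Theta(\tilde x)=\min\Phi-P^*\ge0$. By Lemma 5, the parameters of Algorithm 3 are admissible for $\Phi$, and

$$\omega^2=\frac{\lambda(1+\lambda)B}{16\kappa}.$$

Given the past, $e$ has mean zero. Lemma 5(5) and (20) give $\gamma\,\mathbb E\|e\|^2\le16\chi(4V+\Theta)/K$. If $K\ge128\chi/\omega$, then (19) yields, after $J=M-1$ steps,

$$\mathbb EV_J\le e^{-\omega J/2}V_0+\frac{32\chi}{K\omega}\Theta,\qquad V_0\le2\big(\Gamma(\tilde x,\tilde x)-P^*\big).\tag{21}$$

By Lemma 5(4), a reply in the last round satisfies

$$\mathbb EP(x')-P^*\le\mathbb EV_J+\Theta.\tag{22}$$

**Part (a).** The choice $\lambda=q^2/2$ satisfies (3), and it gives $\chi\le B^2$ and $1/\omega\le6\sqrt{\kappa/B}/q$. Write $\Delta=P(\tilde x)-P^*$. Lemma 5(4) gives

$$V_0\le2\Delta,\qquad\Theta\le\tfrac\lambda2\|\tilde x-x^*\|_A^2\le\lambda\Delta.$$

Take $K=\lceil128\chi/\omega\rceil$ and $J=\lceil(2/\omega)\log(6/q^2)\rceil$. By (21) and (22),

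$$\mathbb EP(x')-P^*\le\big(\tfrac13+\tfrac58\big)q^2\Delta\le q^2\Delta.$$

**Part (b).** Put $t=1-q$. Let $\lambda$ be the largest number that satisfies (3) and $\lambda\le1/(192t^2)$. Then

$$\lambda\ge\tfrac12,\qquad\frac1\omega\le4\sqrt{\kappa_f}+768t^2\sqrt{\frac\kappa B},\qquad\frac1{\eta\mu}\le4\kappa,\qquad\chi\le\kappa^2.$$

By Lemma 5(1), $\Theta$ is strongly convex in $\|\cdot\|_A$ with modulus $\lambda/(2+2\lambda)\ge1/6$. By Lemma 5(2), it is $\lambda$-smooth in that norm. By Lemma 5(4), its minimum is $\Theta(x^*)=0$. Since $\nabla_x\Gamma(x^\dagger,\tilde x)=0$, Lemma 5(3) gives

$$\nabla\Theta(\tilde x)=(I-\eta A)\,\mathbb EG(x^\dagger).$$

Estimate this gradient by $\hat g=(I-\eta A)\bar G$, where $\bar G$ is the average of $G$ over the last round. For each batch, $G$ is $(2\sqrt\chi/\eta)$-Lipschitz in $x$. Also, $\|x_J-x^\dagger\|^2\le4V_J/\mu$. Separating bias and variance, and using Lemma 5(5), we get

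$$\mathbb E\|\hat g-\nabla\Theta\|_{A^{-1}}^2\le256\kappa^4\,\mathbb EV_J+\frac{32\kappa}K(\mathbb EV_J+\Theta).$$

The function $x\mapsto\Gamma(x,x)$ is $1/\eta$-smooth and has minimum $P^*$ at $x^*$. Thus $V_0\le\|\tilde x-x^*\|^2/\eta\le48\kappa\Theta$. By (21), suitable $J=O(\omega^{-1}\log2\kappa)$ and $K=(2\kappa)^{O(1)}$ ensure

$$\mathbb EV_J\le\Theta,\qquad\mathbb E\|\hat g-\nabla\Theta\|_{A^{-1}}^2\le\Theta/768.\tag{23}$$

Now apply (5) to $\Theta$ in the $A$ inner product, starting from $x=z=0$, with $m=1/6$ and $\gamma=1/\lambda$. Each outer step runs one epoch with snapshot $y$ and uses $\bar g=A^{-1}\hat g$. Let $U$ be the outer potential, and let $\omega'=(12\lambda)^{-1/2}$ be the outer value of $\omega$.

By (20) and (23), the mean squared gradient error is at most $U/192$. Inequality (19) and Cauchy–Schwarz give

$$\mathbb EU^+\le\Big(1-\omega'+\frac{\omega'^2}{16}+\frac{\omega'}4\Big)U\le\Big(1-\frac{\omega'}2\Big)U\le(1-2t)U\le q^2U.$$

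Initially, $U\le2\Theta(0)\le2(P(0)-P^*)$. Take $S-1$ outer steps. Then run a final epoch with the outer iterate $x$ as snapshot, and output a reply from its last round. By (22) and (23),

$$\mathbb E[P(\hat x)-P^*]\le4q^{2S-2}\big(P(0)-P^*\big)\le5q^{2S}\big(P(0)-P^*\big).\qquad∎$$
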